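# A Finite Bank of Sliding Mode Observers with No Reaching Phase and a Near-Minimax Transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers state and fault estimation for linear time-invariant plants whose fault has a known bound. A bank of sliding mode observers is guided by least squares fits, and its outputs are merged by a convex program. The observer has finitely many states, and its gains are singular when a bank is started. For a strongly detectable plant without measurement noise, the error at every $t>0$ is at most $\|e^{A_zt}\|$ times the initial error, where $A_z$ describes the zero dynamics. No matching condition is needed, and no estimator has a smaller bound of this form. Without invariant zeros, the estimate is therefore exact at every $t>0$. For an arbitrary plant on a finite horizon, under bounded noise of unknown amplitude, the error is within a constant factor of the minimax error at every instant and in every direction. The factor depends only on the plant and the horizon. It is uniform in time if the plant is strongly detectable and controllable from the fault, and the noise does not exceed the fault bound.

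## I. Introduction

A fault estimate is useful only if it arrives in time, so the transient of an observer matters as much as its limit. Sliding Mode Observers (SMOs) are a standard tool for fault reconstruction because they reject bounded unknown inputs exactly [2]. To shorten their transient, Shakarami, Esfandiari, Suratgar and Talebi [1] combine a bank of SMOs with weights supplied by Recursive Least Squares (RLS). Their main result [1, Theorem 2] assumes noise-free outputs, stable invariant zeros and the matching condition $\operatorname{rank}CD=\operatorname{rank}D$. Its proof gives
$$\|\tilde x(t)\|\le ke^{-\lambda t}\|\tilde x(0)\|,$$
where $k$ grows exponentially with the initial RLS gain.

Faster schemes are known. In [3], [4], higher-order SMOs estimate the state of strongly observable plants in finite time without the matching condition. Fixed-time differentiators are designed in [5]. In [6], delayed measurements give convergence at a preset time under the matching condition. All these schemes have a transient of positive length. For a strongly observable plant without noise, the least achievable error is already zero during that transient.

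The closest results are due to Seeber and Haimovich [7], [8]. Their differentiators are exact from the beginning and have the best worst-case accuracy among exact differentiators. They treat a single chain of integrators, and they operate on a stored measurement record instead of a finite state. Set-membership estimators [9], [10] treat more general plants, but they use a known noise bound and propagate sets whose complexity can grow.

The contributions of this paper are as follows.

I) For strongly detectable plants without noise, the factor $ke^{-\lambda t}$ is replaced by $\|e^{A_zt}\|$, which is the least possible value at every $t>0$. The matching condition is removed.

II) For every plant and finite horizon, one finite-dimensional observer is within a constant factor of the minimax error. This holds simultaneously for all times, noise amplitudes and seminorms. The factor is independent of the fault bound and of the set of initial states, which may be any compact convex set or the whole space.

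III) For strongly detectable plants and noise below the fault bound, this comparison is uniform in time under either of two additional conditions given in Theorem 2.

IV) For strongly observable plants without noise, faults with a known Lipschitz constant are reconstructed exactly at every $t>0$.

To the author's knowledge, no earlier finite-dimensional observer has been shown to be both exact from the beginning and robust to noise, even for the double integrator with a bounded unknown input. The price is a gain that is singular at the starting time and an online convex program. The constant in II) is not claimed to be sharp.

Several ingredients are borrowed. The injection terms are Levant's [11], with the Lyapunov function of [12]; time-varying gains for them appear in [13]. Combining least squares with SMOs, and searching over a convex set of initial states, come from [1]. The least squares fits are close to algebraic differentiators [14]. Their use as a tolerance band follows Lepski's adaptation principle [15]. Fitting a model to finitely many statistics is the idea of the polyhedral estimate [16].

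Section II states the problem and the known results that are used. Section III constructs and analyzes the observer. Section IV gives two examples, and Section V concludes.

## II. Sliding Mode Observers and Limits of Estimation

Consider the system
$$\dot x=Ax+Bu+D\xi,\qquad y=Cx+\eta,\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $u$ is known and locally bounded. The fault $\xi\in\mathbb R^q$, $q\ge1$, is measurable with $\|\xi\|\le\bar\xi$, where $\bar\xi>0$ is known. The noise $\eta$ is measurable and bounded, with unknown amplitude.

The initial state lies in a known set $\mathcal K$, which is either compact and convex or equal to $\mathbb R^n$. The initial estimate is an arbitrary point $\hat x(0)=x_c$, and $\tilde x=\hat x-x$.

Vector norms are Euclidean. For a signal $f$, let $\|f\|_t$ be the essential supremum of $\|f\|$ on $[0,t]$, and let $\langle f\rangle_t=(t^{-1}\int_0^t\|f\|^2)^{1/2}$. A *trajectory* is a solution of $\dot\delta=A\delta+D\omega$ with a locally bounded measurable input $\omega$. Its output is $C\delta$.

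**Definition 1.** The plant is *strongly detectable* if
$$\operatorname{rank}\begin{bmatrix}sI-A&D\\C&0\end{bmatrix}=n+q\tag{2}$$
for $\operatorname{Re}s\ge0$. It is *strongly observable* if (2) holds for all complex $s$.

**Definition 2.** For a seminorm $N$ on $\mathbb R^n$, the *minimax error* is
$$\mathcal E_N(t,\varepsilon)=\inf_\phi\ \sup N\big(\phi(y|_{[0,t]})-x(t)\big).$$
The supremum is over $x(0)\in\mathcal K$, $\|\xi\|_t\le\bar\xi$ and $\|\eta\|_t\le\varepsilon$. The map $\phi$ is arbitrary and may depend on $t$, $\varepsilon$, $N$ and $u$.

The first lemma is the usual two-point bound of optimal recovery [9].

**Lemma 1.** Let $\mathcal B(t,\varepsilon)$ be the set of endpoints $\delta(t)$ of trajectories with $\delta(0)\in\mathcal K-\mathcal K$, $\|\omega\|_t\le\bar\xi$ and $\|C\delta\|_t\le\varepsilon$. This set is convex and symmetric, and $N(v)\le2\mathcal E_N(t,\varepsilon)$ for all its elements $v$.

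**Proof.** Convexity and symmetry are immediate. Write $\delta(0)=x^+-x^-$ with $x^\pm\in\mathcal K$. The choices $(x(0),\xi,\eta)=(x^+,\omega,-C\delta)$ and $(x^-,0,0)$ give the same output, and their final states differ by $\delta(t)$. $\square$

**Lemma 2** (Smith–McMillan form at infinity [17]). Let $m$ be the normal rank of $H(s)=C(sI-A)^{-1}D$. There are square proper rational matrices $U,W$ with proper inverses such that $UH=\Sigma W$. The only nonzero entries of $\Sigma$ are $\Sigma_{jj}=s^{-r_j}$, $j\le m$, with integers $r_j\ge1$.

**Lemma 3** (special coordinate basis [18]). Let the plant be strongly detectable. Then $m=q$, and there are a subspace $\mathcal V$, a Hurwitz map $A_z$ on $\mathcal V$, a projection $\Pi$ onto $\mathcal V$, and linear maps $F,G$ with the following properties.

- The trajectories with zero output on an interval are exactly $e^{A_zs}v$, $v\in\mathcal V$, with input $Fe^{A_zs}v$.
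- $\Pi D=0$ and $\Pi A=A_z\Pi+GC$.

The eigenvalues of $A_z$ are the invariant zeros. For a strongly observable plant, $\mathcal V=\{0\}$ and $\|e^{A_zt}\|=0$.

For $e=(e_0,\dots,e_{r-1})$, put
$$\Lambda=\operatorname{diag}(r-i),\qquad\Delta_\lambda=\operatorname{diag}(\lambda^{r-i}),\qquad[e]=\max_i|e_i|^{1/(r-i)}.$$
The function $[\cdot]$ satisfies the triangle inequality. Write $\lceil s\rfloor^\gamma=|s|^\gamma\operatorname{sign}s$. Let $\Phi(e,\eta)$ be the set of vectors $v$ with
$$v_i=e_{i+1}-k_i\lceil e_0-\eta\rfloor^{(r-1-i)/r},\qquad0\le i<r,\tag{3}$$
where $e_r$ ranges over $[-L,L]$ and $\lceil0\rfloor^0$ over $[-1,1]$.

**Lemma 4** ([11], [12]). For all $r\ge1$ and $L>0$, there are gains $k_i>0$ and a continuous positive definite function $V$, of class $C^1$ away from zero, such that $V(\Delta_\lambda e)=\lambda V(e)$ for $\lambda>0$ and
$$\nabla V(e)v\le-1\qquad\text{for } e\ne0,\ v\in\Phi(e,0).$$

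Here $V$ is a multiple of a root of the Lyapunov function in [12]. By homogeneity, $V$ lies between two positive multiples of $[\cdot]$, and $\nabla V(e)\Lambda e=V(e)$. Moreover, there is $M_0$ such that, for $e\ne0$,
$$\begin{aligned}\nabla V(e)v&\le0&&\text{if } v\in\Phi(e,\eta),\ [e]\ge M_0|\eta|^{1/r},\\ \nabla V(e)\Lambda(e-e')&\ge0&&\text{if } [e]\ge M_0[e'].\end{aligned}\tag{4}$$
Indeed, dilation reduces both statements to the compact set $[e]=1$. There they hold strictly for $\eta=0$ and $e'=0$. They persist for small $\eta$ and $e'$, because $\nabla V$ is continuous and $\Phi$ is locally bounded with closed graph.

## III. The Main Results

This section constructs the observer on a horizon $(0,T]$ and compares it with the minimax error. It then treats the infinite horizon and fault reconstruction.

The response to $u$ from a zero initial state is simulated, subtracted from the data, and added back to the estimate. The data, $\mathcal K$ and $x_c$ are divided by $\bar\xi$, and the estimate is scaled back. Thus $u=0$ and $\bar\xi=1$ in the construction and the proofs. The letter $c$ denotes constants, possibly different at each occurrence, that depend only on $(A,C,D,T)$.

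### A. Structure of the Proposed Bank of Observers

Regard $U$ and $W$ as filters with zero initial state. They and their inverses are bounded in $\|\cdot\|_t$, uniformly for $t\le T$. Multiply both by a common constant so that their gains are at most one.

Put $w=Uy$, $d=W\xi$ and $g=U[Cx]$. Then $\|w-g\|_t\le\|\eta\|_t$ and $\|d\|_t\le1$. With $x_0=x(0)$, Lemma 2 gives
$$\begin{gathered}g_j=f_j+I^{r_j}d_j\quad(j\le m),\qquad g_j=f_j\quad(j>m),\\ x(t)=e^{At}x_0+\int_0^t\Gamma(t-s)d(s)\,ds.\end{gathered}\tag{5}$$
Here $I^r$ is $r$-fold integration from zero, $f=U[Ce^{A\,\cdot}x_0]$, and $\Gamma$ is the impulse response of $(sI-A)^{-1}DW^{-1}$. Conversely, every $x_0$ and bounded $d$ define through (5) a trajectory with input $W^{-1}d$ and output $U^{-1}g$.

Choose a nonconstant, even, monic polynomial $\chi$ that is a common denominator of $UC(sI-A)^{-1}$ and $(sI-A)^{-1}DW^{-1}$. Let $\bar r=\max r_j$, with $\bar r=0$ if $m=0$. Writing $\partial$ for differentiation, define the finite-dimensional spaces
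$$\mathcal F=\ker\chi(\partial),\qquad\mathcal G=\ker\partial^{\bar r}\chi(\partial).$$
The space $\mathcal F$ is invariant under differentiation, translation and reflection. It contains every $f_j$ and every entry of $s\mapsto\Gamma(t-s)$.

Let $P_t$ be the orthogonal projection of $L^2(0,t)$ onto $\mathcal F$. The fit $P_tw_j$ is computed from the integrals $\int_0^t\varphi w_j$, with $\varphi$ running through a basis of $\mathcal F$. This is RLS in information form, with no prior information.

**Lemma 5.** Let $0<t\le T$ and $0\le i\le\bar r$.

(a) If $f\in\mathcal G$, in particular if $f\in\mathcal F$, then $t^i\|f^{(i)}\|_t\le c\langle f\rangle_t$.

(b) For $f\in\mathcal F$, there is a smooth $\phi$ with $P_t\phi=f$ and $t^i\|\phi^{(i)}\|_t\le c\langle f\rangle_t$ for all such $i$, whose derivatives of orders $0,\dots,\bar r-1$ vanish at $0$ and $t$.

**Proof.** Substitute $s=t\tau$. Each of the two spaces becomes the solution space on $[0,1]$ of a monic differential equation whose coefficients are continuous in $t\in[0,T]$. The basis with canonical initial data, and all its derivatives, depend continuously on $t$, including at $t=0$.

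The Gram matrices of this basis for the weights $1$ and $\tau^{\bar r}(1-\tau)^{\bar r}$ are positive definite. By compactness, their inverses are uniformly bounded. The first weight gives (a). For (b), take $\phi$ to be the second weight times an element of the rescaled $\mathcal F$, and solve $P_t\phi=f$ with the second Gram matrix. $\square$

Fix a channel $j\le m$ and omit its index. The least squares estimates of the initial and current derivatives are
$$a_i(t)=(P_tw)^{(i)}(0),\qquad b_i(t)=(P_tw)^{(i)}(t).$$
Suppose that the scalar signal $w$ satisfies
$$w=g+\eta,\quad g=f+I^rd,\quad f\in\mathcal F,\quad|d|\le1,\quad|\eta|\le\varepsilon.\tag{6}$$
Then $P_tw-g=P_t(I^rd+\eta)-I^rd$. Lemma 5(a) gives $c_1\ge1$ such that
$$|a_i(t)-g^{(i)}(0)|,\ \ |b_i(t)-g^{(i)}(t)|\ \le\ c_1t^{-i}(\varepsilon+t^r)\tag{7}$$
for $i<r$. The bound for $b_r$ also holds, for almost every $t$.

Take $L=2c_1$, the gains $k=(k_i)$ of Lemma 4, and $M_0$ from (4). Set
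$$M=(M_0+1)L,\qquad\mu=r+1+\|k\|,$$
$$\theta(s)=\min\{1,\max\{0,s-M\}\},\qquad\Theta(t,z)=\frac\mu t\,\theta\Big(\frac{[z]}t\Big)\Lambda z.$$
Each channel carries two observers with states $\hat a,\hat b\in\mathbb R^r$:
$$\begin{aligned}\dot{\hat a}&=-\Theta(t,\hat a-a),\\ \dot{\hat b}_i&=\hat b_{i+1}-k_i\lceil\hat b_0-w\rfloor^{(r-1-i)/r}-\Theta_i(t,\hat b-b).\end{aligned}\tag{8}$$
Here $a=(a_i)_{i<r}$, $b=(b_i)_{i<r}$ and $\hat b_r:=b_r$. The term $\Theta$ acts only outside a band around the least squares estimate.

Solutions are understood in Filippov's sense on $(0,T]$. In place of an initial value, $t^i\hat a_i$ and $t^i\hat b_i$ are required to be bounded as $t\downarrow0$. Uniqueness is not needed, since every statement below holds for every solution. Define
$$\beta_i(t,\sigma)=\sigma^{1-i/r}+\sigma t^{-i}.$$

**Lemma 6.** System (8) has a solution for every bounded measurable $w$. There is $c_*$, depending only on $(A,C,D,T)$, such that if (6) holds on $[0,t_1]$, then
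$$|\hat a_i(t)-g^{(i)}(0)|,\ \ |\hat b_i(t)-g^{(i)}(t)|\ \le\ c_*\beta_i(t,\varepsilon)$$
for $0<t\le t_1$ and $i<r$.

**Proof.** Put $e_i=\hat b_i-g^{(i)}$ and $e_i'=b_i-g^{(i)}$. Then
$$\dot e=v-\Theta(t,e-e'),$$
where $v$ is given by (3) with $e_r=b_r-g^{(r)}$. The error of $\hat a$ obeys the same equation with $v=0$ and $e_i'=a_i-g^{(i)}(0)$. The argument below covers both cases. Let $h=\varepsilon^{1/r}$.

*Step 1: a bound for all times.* Put $\zeta_i=t^ie_i$ and $\zeta=(\zeta_i)_{i<r}$. Then
$$t\dot\zeta_i=\big(i-\mu(r-i)\big)\zeta_i+t^{i+1}v_i+\mu(r-i)t^i\big(e_i'+(1-\theta)(e_i-e_i')\big).$$
If $\theta<1$, then $[e-e']\le(M+1)t$. Together with (7), this bounds the last term by $c(\varepsilon+t^r)$.

Young's inequality gives $t^{i+1}s^{1-(i+1)/r}\le t^r+s$ for $s\ge0$. Hence
$$t^{i+1}|v_i|\le|\zeta_{i+1}|+k_i(|\zeta_0|+\varepsilon+t^r),$$
where $|\zeta_r|\le c_1(\varepsilon+t^r)$ by (7). The choice of $\mu$ now yields
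$$t\frac{d}{dt}\|\zeta\|\le-\|\zeta\|+c(\varepsilon+t^r)$$
almost everywhere. Integrating the derivative of $t\|\zeta\|$ gives
$$\|\zeta(t)\|\le\frac{t_0}t\|\zeta(t_0)\|+c(\varepsilon+t^r),\qquad0<t_0\le t.\tag{9}$$
Letting $t_0\downarrow0$ shows that $|e_i(t)|\le ct^{-i}(\varepsilon+t^r)$. This proves the claim for $t\le h$.

*Step 2: times $t\ge h$.* Here (7) gives $|e_r|\le L$ and $[e']\le Lt$. If $\Theta\ne0$, then $[e-e']>Mt$, so $[e]\ge M_0Lt\ge M_0[e']$. By (4), $\dot V\le0$ at almost every time at which $[e]>M_0h$.

If $h>0$, Step 1 gives $[e(h)]\le ch$. If $h=0$, it gives $[e(t)]\to0$ as $t\downarrow0$. Since $V$ is comparable to $[\cdot]$, in both cases $[e(t)]\le ch$ for all positive $t\ge h$. Thus $|e_i(t)|\le c\varepsilon^{1-i/r}$.

*Step 3: existence.* Start (8) at $t_0>0$ from $a(t_0),b(t_0)$. The right-hand side is measurable in time, upper semicontinuous in the state, convex and compact valued, and of linear growth. A solution therefore exists on $[t_0,T]$ [19].

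Apply (7) and (9) with $g=0$ and $\eta=w$. They bound $t^i\hat a_i$ and $t^i\hat b_i$ independently of $t_0$. These solutions are consequently uniformly bounded and uniformly Lipschitz on compact subsets of $(0,T]$. A subsequence converges locally uniformly as $t_0\downarrow0$, and its limit is a solution by the closure theorem for such inclusions [19]. $\square$

For $\varepsilon=0$, the errors in Lemma 6 vanish at every $t>0$. The observers therefore have no reaching phase.

It remains to merge the outputs of the bank. For a candidate pair $(x_0,d)$, let $g$ be given by (5). At time $t$, minimize $\sigma\ge0$ over $x_0\in\mathcal K$ and $d\in\mathcal G^q$, subject to
$$\begin{aligned}\langle d\rangle_t&\le1,\\ \langle P_t(g_j-w_j)\rangle_t&\le\sigma&&(j\le p),\\ |g_j^{(i)}(0)-\hat a_{j,i}(t)|&\le c_*\beta_{j,i}(t,\sigma)&&(j\le m,\ i<r_j),\\ |g_j^{(i)}(t)-\hat b_{j,i}(t)|&\le c_*\beta_{j,i}(t,\sigma)&&(j\le m,\ i<r_j).\end{aligned}\tag{10}$$
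This is a finite-dimensional convex program, because $\beta_{j,i}$ is concave in $\sigma$. It uses only the current states of the bank and of the least squares integrators.

The program is feasible for large $\sigma$, and its minimum is attained. For compact $\mathcal K$ this is clear. For $\mathcal K=\mathbb R^n$, the variable $x_0$ enters only through $f$, which ranges over a subspace and is bounded when $\sigma$ is bounded.

The points $x_0$ that occur in minimizers form a closed convex set. Let $\hat x_0$ be the one nearest to $x_c$, and let $\hat d$ be the corresponding minimizing $d$ with least $\langle d\rangle_t$. Both depend on $t$. The estimate is
$$\hat x(t)=e^{At}\hat x_0+\int_0^t\Gamma(t-s)\hat d(s)\,ds.\tag{11}$$
When $\mathcal K$ is the convex hull of finitely many initial guesses, (10) selects their weights, as the adaptation law of [1] does. The number of observer states is independent of $T$, $\mathcal K$ and $\bar\xi$.

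**Lemma 7.** If $\|\eta\|_t\le\varepsilon$, then (10) has a feasible point with $x_0=x(0)$ and $\sigma=\varepsilon$.

**Proof.** By Lemma 6, the true pair $(x(0),W\xi)$ satisfies all the inequalities. Replace $W\xi$ by its orthogonal projection onto $\mathcal G^q$ in $L^2(0,t)$. This does not increase $\langle d\rangle_t$.

The other constrained quantities do not change. The values $g_j^{(i)}(0)$ do not involve $d$. The values $g_j^{(i)}(t)$ involve only its integrals against polynomials of degree below $r_j$, and these lie in $\mathcal G$. Finally, for $\varphi\in\mathcal F$,
$$\int_0^t\varphi\,I^{r_j}d_j=\int_0^t\psi\,d_j\quad\text{with}\quad\psi^{(r_j)}=(-1)^{r_j}\varphi,$$
so $\psi\in\mathcal G$. $\square$

### B. Performance on a Finite Horizon

Two trajectories that produce similar data in (10) may still have quite different outputs inside $[0,t]$. The next lemma removes this discrepancy without moving either endpoint.

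**Lemma 8.** Let $r=r_j$, $0<t\le T$, $\varepsilon\ge0$, and $g=f+I^rd$ with $f\in\mathcal F$. Suppose that
$$\|d\|_t\le c_0,\quad\langle P_tg\rangle_t\le c_0\varepsilon,\quad|g^{(i)}(0)|,\,|g^{(i)}(t)|\le c_0\beta_i(t,\varepsilon)\quad(i<r).$$
Then there is $d'$ such that $\|d'\|_t\le c$, $\|f+I^rd'\|_t\le c\varepsilon$, and $d'-d$ is orthogonal to $\mathcal F$ in $L^2(0,t)$. Here $c$ may also depend on $c_0$.

**Proof.** Since $f=P_tg-P_tI^rd$, we have $\langle f\rangle_t\le c(\varepsilon+t^r)$. If $\varepsilon\ge t^r$, Lemma 5(a) gives $\|g\|_t\le c\varepsilon$, and $d'=d$ suffices.

Otherwise $h=\varepsilon^{1/r}<t$. Then $\|f^{(r)}\|_t\le c$ and $\beta_i(t,\varepsilon)\le2h^{r-i}$. Fix a smooth function $\psi$ that equals one near zero and vanishes on $[1/2,\infty)$. Define
$$g_1(s)=\psi\Big(\frac sh\Big)\sum_{i<r}g^{(i)}(0)\frac{s^i}{i!}+\psi\Big(\frac{t-s}h\Big)\sum_{i<r}g^{(i)}(t)\frac{(s-t)^i}{i!},$$
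with $g_1=0$ if $h=0$. At both ends, $g_1$ has the same derivatives of orders below $r$ as $g$. Also, $\|g_1\|_t\le c\varepsilon$ and $\|g_1^{(r)}\|_t\le c$.

Apply Lemma 5(b) to $P_t(g-g_1)$ and call the result $g_2$. Then $\|g_2\|_t\le c\varepsilon$ and $\|g_2^{(r)}\|_t\le c\varepsilon t^{-r}\le c$. Put
$$g_3=g_1+g_2,\qquad d'=(g_3-f)^{(r)}.$$
The difference $g_3-g$ is orthogonal to $\mathcal F$, and its derivatives of orders below $r$ vanish at both ends. Hence $g_3=f+I^rd'$, and both bounds follow. For $\varphi\in\mathcal F$, integration by parts gives
$$\int_0^t\varphi\,(d'-d)=(-1)^r\int_0^t\varphi^{(r)}(g_3-g)=0.\qquad\square$$

**Theorem 1.** For every triple $(A,C,D)$ and every $T>0$, there is a constant $K=K(A,C,D,T)$ with the following property. Let $0<t\le T$, $x(0)\in\mathcal K$, $\|\xi\|_t\le\bar\xi$ and $\|\eta\|_t\le\varepsilon$. Then, for the observer (8), (10), (11), there is a trajectory $\delta$ with input $\omega$ such that
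$$\delta(0)=\hat x_0-x(0),\quad\delta(t)=\tilde x(t),\quad\|\omega\|_t\le K\bar\xi,\quad\|C\delta\|_t\le K\varepsilon.\tag{12}$$
Consequently, for every seminorm $N$,
$$N(\tilde x(t))\le2K\,\mathcal E_N(t,\varepsilon).\tag{13}$$
The observer uses neither $\varepsilon$ nor $N$.

**Proof.** In this proof, let $d=\hat d-W\xi$, and let $f,g$ be the signals in (5) for the pair $(\hat x_0-x(0),d)$. The final state of this pair is $\tilde x(t)$. Lemma 5(a) gives $\|\hat d\|_t\le c$, so $\|d\|_t\le c$.

By Lemma 7, the optimal $\sigma$ is at most $\varepsilon$. The constraints (10), Lemma 6 and the triangle inequality therefore give
$$\langle P_tg_j\rangle_t\le2\varepsilon\quad(j\le p),$$
$$|g_j^{(i)}(0)|,\,|g_j^{(i)}(t)|\le2c_*\beta_{j,i}(t,\varepsilon)\quad(j\le m,\ i<r_j).$$
For $j>m$, we have $g_j\in\mathcal F$, so $\|g_j\|_t\le c\varepsilon$. For $j\le m$, replace $d_j$ by the function $d_j'$ of Lemma 8. Keep any remaining components of $d$, and call the resulting vector $d'$.

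Let $\delta$ start at $\hat x_0-x(0)$ with input $\omega=W^{-1}d'$. The entries of $\Gamma(t-\cdot)$ lie in $\mathcal F$, so the replacement leaves the final state unchanged. Every component of $U[C\delta]$ is bounded by $c\varepsilon$. Boundedness of $U^{-1}$ and $W^{-1}$ proves (12).

Taking $K\ge1$, we obtain $\tilde x(t)\in K\mathcal B(t,\varepsilon)$. Lemma 1 then gives (13). $\square$

**Remark 1.** The singular start of (8) can be avoided at the cost of a noise floor. Given $\varepsilon_0>0$, use $\hat a=a$ and $\hat b=b$ in channel $j$ until $t_0=(\varepsilon_0/\bar\xi)^{1/r_j}$, and run (8) afterwards. By (7) and (9), the bound of Step 1 in Lemma 6 still holds. Step 2 applies whenever $h\ge t_0$. Hence Theorem 1 holds for all $\varepsilon\ge\varepsilon_0$, with constants $c_*$ and $K$ independent of $\varepsilon_0$.

### C. Performance on the Infinite Horizon

Let the plant be strongly detectable, and take $T=2$. Use (11) on $(0,2]$. At each integer time $l\ge1$, start another copy of the observer with the set $\mathbb R^n$ in place of $\mathcal K$. Run it for two time units and call its estimate $\hat x^l$. At most two copies run at once.

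For $t>2$, put $l=\lceil t\rceil-2$, so that $1<t-l\le2$, and define
$$\begin{aligned}\hat x(t)&=\hat v(t)+(I-\Pi)\hat x^l(t),\\ \dot{\hat v}&=A_z\hat v+\Pi Bu+Gy,\qquad\hat v(2)=\Pi\hat x(2).\end{aligned}\tag{14}$$
The following lemma separates the part of an error that must be remembered from the part generated within a window.

**Lemma 9.** Let $\delta$ be a trajectory on $[0,\tau]$, $1\le\tau\le2$, with $\|\omega\|_\tau\le1$ and $\|C\delta\|_\tau\le\varepsilon\le1$. Then $\delta=\delta^1+\delta^2$, where both trajectories have inputs bounded by $c$ and outputs bounded by $c\varepsilon$. Moreover, $\delta^2(0)=0$ and
$$\|\Pi\delta^2(\tau)\|+\|(I-\Pi)\delta^1(\tau)\|\le c\varepsilon,\qquad\sup_{s\ge0}\|Fe^{A_zs}\Pi\delta^1(\tau)\|\le c.$$

**Proof.** Write $\delta$ in the form (5). Since $\|g_j\|_\tau\le\varepsilon$ and $\|d\|_\tau\le1$, we have $\langle f_j\rangle_\tau\le c$. Lemma 5(a) then gives $\|g_j^{(i)}\|_\tau\le c$ for $j\le q$ and $i\le r_j$.

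Take $\psi$ as in Lemma 8 and put $d_j^2=((1-\psi)g_j)^{(r_j)}$ for $j\le q$. Let $\delta^2$ start at zero with input $W^{-1}d^2$. Its filtered output has components $(1-\psi)g_j$ for $j\le q$, and zero otherwise. This proves the input and output bounds for $\delta^2$, and hence for $\delta^1=\delta-\delta^2$. Lemma 3 gives
$$\frac d{ds}\Pi\delta^2=A_z\Pi\delta^2+GC\delta^2,$$
so $\|\Pi\delta^2(\tau)\|\le c\varepsilon$.

On $J=[\tau-\frac12,\tau]$, we have $d_j-d_j^2=-f_j^{(r_j)}\in\mathcal F$. The restrictions to $J$ of $\delta^1$ and its input $\omega^1$ are linear functions of these signals and of the states of the plant and of $W^{-1}$ at $\tau-\frac12$. After translation, they therefore belong to a fixed finite-dimensional space of trajectories.

On such a space, a seminorm that vanishes on the kernel of another is bounded by a multiple of it. If $C\delta^1=0$ on $J$, then $\delta^1(\tau)\in\mathcal V$ by Lemma 3. If also $\omega^1=0$ on $J$, then $Fe^{A_zs}\Pi\delta^1(\tau)$ vanishes for all $s$, by analyticity. Consequently,
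$$\|(I-\Pi)\delta^1(\tau)\|\le c\sup_J\|C\delta^1\|,$$
$$\sup_{s\ge0}\|Fe^{A_zs}\Pi\delta^1(\tau)\|\le c\sup_J\big(\|C\delta^1\|+\|\omega^1\|\big).$$
The supremum over $s\ge0$ is a finite seminorm because $A_z$ is Hurwitz. $\square$

**Theorem 2.** Let (1) be strongly detectable, let $x(0)\in\mathcal K$ and $\|\xi\|\le\bar\xi$, and use the observer (11), (14).

(a) If $\eta=0$, then for every $t>0$,
$$\|\tilde x(t)\|\le\|e^{A_zt}\|\,\|\tilde x(0)\|.\tag{15}$$
In particular, $\hat x(t)=x(t)$ for every $t>0$ if the plant is strongly observable.

(b) Suppose that some estimator satisfies $\|\tilde x(t)\|\le\gamma(t)\|x(0)-x_c\|$ for all $x(0)\in\mathbb R^n$, all admissible faults and $\eta=0$. Then $\gamma(t)\ge\|e^{A_zt}\|$.

(c) There is $K'=K'(A,C,D)$ such that
$$N(\tilde x(t))\le K'\mathcal E_N(t,\varepsilon)$$
whenever $t>0$ and $\|\eta\|_t\le\varepsilon\le\bar\xi$, in each of the following cases:

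- $(A,D)$ is controllable and $N$ is any seminorm;
- $\mathcal K$ contains a ball of radius $\varepsilon$ and $N$ is the Euclidean norm.

(d) If $u$ and $y$ are bounded, then all observer states are bounded, provided $\hat a_i,\hat b_i$ are stored as $\tau^i\hat a_i,\tau^i\hat b_i$. Here $\tau$ is the time since their copy was started.

**Proof.** For $t>2$, Lemma 3 and (14) give
$$\tilde x(t)=e^{A_z(t-2)}\Pi\tilde x(2)+\int_2^te^{A_z(t-s)}G\eta(s)\,ds+(I-\Pi)(\hat x^l(t)-x(t)).\tag{16}$$

(a) For $t\le2$, the trajectory in (12) has zero output. Hence $\hat x_0-x(0)\in\mathcal V$ and $\tilde x(t)=e^{A_zt}(\hat x_0-x(0))$. By Lemma 7, $x(0)$ occurs in a minimizer of (10). Projection onto a closed convex set is nonexpansive, so
$$\|\hat x_0-x(0)\|\le\|x_c-x(0)\|.$$
For $t>2$, Theorem 1 likewise gives $\hat x^l(t)-x(t)\in\mathcal V$. Thus (16) reduces to $\tilde x(t)=e^{A_zt}(\hat x_0-x(0))$, with $\hat x_0$ taken at time $2$.

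(b) Let $v\in\mathcal V$ be so small that $\|Fe^{A_zs}v\|\le\bar\xi$ on $[0,t]$. The initial states $x_c\pm v$ with faults $\pm Fe^{A_zs}v$ give the same output. Their final states differ by $2e^{A_zt}v$, so $\|e^{A_zt}v\|\le\gamma(t)\|v\|$.

(c) Theorem 1 covers $t\le2$. Let $t>2$ and $\mathcal B=\mathcal B(t,\varepsilon)$. Write $O(\varepsilon)$ for a vector of norm at most $c\varepsilon$. The integral in (16) is $O(\varepsilon)$.

Apply Lemma 9, after division by $K$, to the trajectory that Theorem 1 supplies on $[l,t]$. The last term of (16) then equals $\delta^2(t)+O(\varepsilon)$. Extending $\delta^2$ by zero to $[0,l]$ shows that $\delta^2(t)\in c\mathcal B$.

Next, apply Lemma 9 in the same way on $[0,2]$, and put $v=\Pi\delta^1(2)$. Then
$$\Pi\tilde x(2)=v+O(\varepsilon),\qquad\delta^1(2)=v+O(\varepsilon),\qquad\delta^1(0)\in\mathcal K-\mathcal K.$$
Add to $\delta^1$ a trajectory with state and input of size $O(\varepsilon)$, so that the sum ends exactly at $v$. In the first case of (c), controllability provides such a correction with zero initial state. In the second case, use zero input; the initial state of the correction then lies in $c(\mathcal K-\mathcal K)$.

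Continue the corrected trajectory by $e^{A_z(s-2)}v$ for $s\ge2$. This continuation has zero output, and its input is bounded by $c$ by Lemma 9. Hence $e^{A_z(t-2)}v\in c\mathcal B$, and (16) yields
$$\tilde x(t)\in c\mathcal B+O(\varepsilon).$$

Finally, steering from zero over $[t-1,t]$ shows that $\mathcal B$ contains every vector of norm at most $\varepsilon/c$ in the reachable subspace of $(A,D)$. In the first case, this absorbs the remainder into $c\mathcal B$. In the second case, the subspace is nonzero because $D\ne0$, so Lemma 1 gives $\varepsilon\le c\,\mathcal E_N(t,\varepsilon)$. Lemma 1 completes both cases.

(d) Each copy runs for two time units, so its filters and integrators are uniformly bounded. Lemma 6, applied with $g=0$ and $\eta=w$, bounds the scaled states. The state $\hat v$ is bounded because $A_z$ is Hurwitz. $\square$

With $\mathcal K=\mathbb R^n$, part (a) is a global exponential estimate for every plant covered by [1, Theorem 2]. It also covers the strongly detectable plants that violate the matching condition.

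**Remark 2.** Strong detectability cannot be dropped when $D$ has full column rank. If (2) fails at some $s_0$ with $\operatorname{Re}s_0\ge0$, there is a complex trajectory $e^{s_0s}v$, $v\ne0$, with zero output. Applying the argument of (b) to its real and imaginary parts gives $\gamma(t)\ge1$ for every $t$.

### D. Fault Reconstruction

Suppose now that $\xi$ is Lipschitz with a known constant. No bound on its amplitude is required. Treat $(x,\xi)$ as the state and $\dot\xi$ as the unknown input, with
$$A_e=\begin{bmatrix}A&D\\0&0\end{bmatrix},\qquad D_e=\begin{bmatrix}0\\I\end{bmatrix},\qquad C_e=\begin{bmatrix}C&0\end{bmatrix}.$$
Since $C_eD_e=0$, this system never satisfies the matching condition. Let $\hat\xi$ be the last $q$ components of its state estimate.

**Corollary 1.** On any finite horizon, and for every noise bound, the error in each component of $\hat\xi(t)$ is within a constant factor of the minimax error for that component in the augmented problem. The factor depends only on the plant and the horizon.

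If (1) is strongly detectable and $\eta=0$, then the continuation (14) makes $\hat\xi-\xi$ decay exponentially. If, in addition, (1) is strongly observable, then $\hat\xi(t)=\xi(t)$ for every $t>0$.

**Proof.** Apply Theorem 1 with $N$ equal to the absolute value of that component. For each $s$, the Rosenbrock matrix of the augmented system has rank $q$ plus the rank in (2). Thus both properties in Definition 1 are inherited, and Theorem 2(a) applies. $\square$

## IV. Illustrative Examples

First consider the circuit used in [1]:
$$\dot x_1=-x_2-\xi,\quad\dot x_2=x_1+0.7x_2,\quad\dot x_3=-10x_4+10\xi,\quad\dot x_4=1.5x_3,$$
with $y=(x_1,x_2+x_4)$. A zero output forces $\xi=x_4=-x_2$. It follows that $\dot x_3=0$ and $1.5x_3=-0.7x_2$. Thus $x_2$ is constant, and $\dot x_2=0.7x_2$ gives $x=0$.

The plant is therefore strongly observable. Without noise, the proposed estimate equals the state at every $t>0$, for every fault within the known bound.

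Next consider
$$\dot x_1=x_2+\xi,\qquad\dot x_2=\xi,\qquad y=x_1.$$
Here $\mathcal V$ is the $x_2$-axis and $A_z=-1$. By Theorem 2, the best noise-free estimate is $\|\tilde x(t)\|\le e^{-t}\|\tilde x(0)\|$, and the proposed observer attains it.

This plant is observable and satisfies the matching condition. Thus observability does not exclude invariant zeros, contrary to [1, Lemma 4], and no choice of gains makes its transient arbitrarily fast.

## V. Conclusions

A finite bank of SMOs, guided by least squares and merged by a convex program, was shown to have no reaching phase in the absence of noise. For strongly detectable plants, it attains the smallest possible noise-free bound relative to the initial error, without a matching condition. For arbitrary linear time-invariant plants on a finite horizon, it stays within a constant factor of the minimax error without knowing the noise amplitude. The size of this factor and the effect of sampling were not investigated.
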